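# Stepwise Optimal Credibility: a Sharp Efficiency Threshold for Heavy-Tailed Claims

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential credibility formula corrects the current premium by a function of its difference from the latest claim. We study the formula in which this function minimizes the exact Bayes risk at every step. Claims follow a location family with finite variance and bounded continuous score, and the structure distribution has a density and finite variance. The formula is never worse than linear credibility, but it need not be asymptotically efficient.

For claim densities with Pareto tails and convex reciprocal, it is efficient when an explicit tail index $\rho$ of the structure distribution exceeds 1, and inefficient when $\rho<1$. For standard Student claims with $\nu>2$ degrees of freedom and a normal structure distribution, the critical variance is $\nu+3$. In suitable models the risk exceeds that of the Bayes premium, infinitely often, by any prescribed factor. No loss occurs for log-concave claims if the structure distribution has all exponential moments. Whenever the claim density has convex reciprocal, another sequential formula is both efficient and never worse than linear credibility.

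**Key words:** Stochastic approximation, Sequential credibility, Stepwise optimality, Asymptotic efficiency, Heavy tails

## 1 Introduction

A stochastic approximation procedure (Robbins and Monro (1951)) stores one number and moves it after each observation. A natural way to design the moves is to make each one as good as possible for the next step. The aim of this paper is to find out when this principle is asymptotically harmless. We work in experience rating, where it was proposed by Landsman and Makov (1999a).

Let the claims be $X_n=\mu+\xi_n$. The fair premium $\mu$ has structure density $\pi$, mean $m$ and finite variance $R_0$. The variables $\xi,\xi_1,\xi_2,\dots$ are independent of each other and of $\mu$. Their common density $f$ has mean zero and finite variance $V$. Throughout, $f$ is positive and continuously differentiable, and its score $\psi=-f'/f$ is bounded. We write $\beta=\sup|\psi|$, and $I=E\psi(\xi)^2$ for the Fisher information.

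A *sequential credibility formula* is a recursion

$$\hat\mu_0=m,\qquad \hat\mu_n=\hat\mu_{n-1}+g_n(X_n-\hat\mu_{n-1}) \tag{1}$$

with deterministic functions $g_n$. Its risk is $R_n=E(\mu-\hat\mu_n)^2$, and it is *efficient* if $nIR_n\to1$.

With $k=V/R_0$, the choice $g_n(y)=y/(n+k)$ gives the linear premium of Bühlmann (1967), whose risk is $V/(n+k)$. See Jones and Gerber (1975) for linear updating formulae in general. Landsman and Makov (1999a) showed that the linear gains are stepwise optimal. For location families they took $g_n=a_n\psi$ and chose $a_n$ by an approximate stepwise minimization. Symmetric and scale families are treated in Landsman and Makov (1999b, 2003).

We carry out the minimization exactly, and over all functions $g_n$. Near the fair premium the problem looks linear, so one expects the resulting formula to be efficient. Our main result, Theorem 2, shows that for claims with Pareto tails and convex $1/f$ this holds on one side of an explicit threshold and fails on the other. Theorem 3 shows that the loss has no universal bound. Theorem 4 proves efficiency for log-concave claims when $\pi$ has all exponential moments. Theorem 5 constructs, for convex $1/f$ and every $\pi$, a formula (1) that is efficient and never worse than linear credibility. The loss is therefore caused by stepwise optimization and not by the form (1).

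Efficient recursive estimators with prescribed corrections are classical (Sakrison (1965), Fabian (1978)). For a recent one-pass Bayesian procedure with a warm start, see Lee *et al.* (2026). Markl (1985) treats the gain as a control variable. Stepwise optimization of the whole correction function appears in the study of perceptrons by Kinouchi and Caticha (1992), and Saad and Rattray (1997) compare locally and globally optimal gains. Closest in spirit are Wu *et al.* (2018). They prove that stepwise optimal gains are globally optimal for a one-dimensional noisy quadratic problem, and exhibit their failure in ill-conditioned multidimensional problems. The failure found here occurs in one dimension and comes from the tails. We know of no earlier threshold of this kind.

## 2 The stepwise optimal formula

Put $e_n=\mu-\hat\mu_n$ and $Y_n=e_{n-1}+\xi_n$. Then $e_n=e_{n-1}-g_n(Y_n)$, so the errors form a Markov chain. The letters $c,C$ denote positive constants that may change from line to line. We write $E[U;B]=E[U1_B]$, and $g^\pm$ for positive and negative parts.

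**Definition 1** *The stepwise optimal formula is (1) with*

$$g_n(y)=E[e_{n-1}\mid Y_n=y]=\frac{E[e_{n-1}f(y-e_{n-1})]}{p_n(y)},\qquad p_n(y)=Ef(y-e_{n-1}). \tag{2}$$

This choice minimizes $R_n$ given $g_1,\dots,g_{n-1}$. It is in force until the end of Section 4. We have $Ee_n=0$ and $s_n^2:=Eg_n(Y_n)^2=R_{n-1}-R_n$. Hence

$$\sum_{j>n}s_j^2\le R_n,\qquad \sum_{n<j\le 2n}s_j\le\sqrt{nR_n}. \tag{3}$$

We begin with two bounds obtained by standard arguments.

**Theorem 1** *(i) The stepwise optimal formula satisfies $R_n\le V/(n+k)$ for all $n$.*

*(ii) For any estimators $T_n=T_n(X_1,\dots,X_n)$ and any $t>0$,*

$$\liminf_n E\min\{n(T_n-\mu)^2,t\}\ge (I+40/t)^{-1}.$$

*Proof.* The best linear correction has risk $R_{n-1}V/(R_{n-1}+V)$. Thus $1/R_n\ge1/R_{n-1}+1/V$, which gives (i).

For (ii), let $w_n$ be the squared cosine density on a centered interval of length $\sqrt{t/n}$. Its Fisher information is less than $40n/t$. The loss is bounded and $\pi*w_n\to\pi$ in $L^1$, so we may replace $\pi$ by $\pi*w_n$, a mixture of translates of $w_n$.

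For each translate, project $T_n$ onto its support. The new squared error is at most $\min\{(T_n-\mu)^2,t/n\}$. The van Trees inequality (Gill and Levit (1995)) states that, under an absolutely continuous prior with Fisher information $J$ that vanishes at the ends of its supporting interval, every estimator has risk at least $1/(nI+J)$. This proves (ii). ∎

Since $P(|e_n|>\delta)\to0$, letting $t\to\infty$ in (ii) gives

$$\liminf_n\, nE[e_n^2;|e_n|\le\delta]\ge 1/I\qquad\text{for every }\delta>0. \tag{4}$$

**Remark 1** The sequence $R_n^*=1/(n\kappa+1/R_0)$ in Landsman and Makov (1999a, Theorem 6) is obtained by discarding a remainder $O(R_{n-1}^2)$. That remainder has the same order as the gain from one step. For non-normal claims $\kappa>I$, so by Theorem 1(ii) no premium has risk $R_n^*$ for large $n$. We therefore work with exact risks.

Define

$$\psi_z(y)=\frac1z\Big(\frac{f(y-z)}{f(y)}-1\Big)=\int_0^1\psi(y-tz)\frac{f(y-tz)}{f(y)}\,dt,\qquad h_z(x)=E\psi_z(x+\xi), \tag{5}$$

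with $\psi_0=\psi$. The function $h_z(x)$ is jointly continuous. The ratio $h_0(x)/x=E[\psi(\xi)\psi_x(\xi)]$ is bounded and tends to $I$ as $x\to0$.

Write $e=e_{n-1}$ and $G_n(y)=E[e^2\psi_e(y)]$. Since $Ee=0$,

$$g_n=\frac{f}{p_n}\,G_n,\qquad \frac{p_n(y)}{f(y)}=1+E[e\psi_e(y)]\ge \exp\big(-\beta\sqrt{R_{n-1}}\big). \tag{6}$$

The last bound follows from $f(y-z)/f(y)\ge \exp(-\beta|z|)$ and Jensen's inequality.

Densities with convex reciprocal are the one-dimensional convex measures of Borell (1975). They include the log-concave and the Student densities. The next lemma determines, for this class, the sign of a kernel that goes back to Barankin (1949).

**Lemma 1** *If $1/f$ is convex, then $xh_z(x)\ge0$ for all $x,z$, and $xh_0(x)>0$ for $x\ne0$.*

*Proof.* The function

$$J(a)=\int\frac{f(y-x)f(y-z)}{f(y-a)}\,dy$$

is finite, and $J(x)=J(z)=1$. It is strictly convex, because $1/f$ is convex and not affine and the weight $f(y-x)f(y-z)$ is everywhere positive. For distinct nonzero $x,z$, the number $zh_z(x)=J(0)-1$ therefore has the sign of $xz$. Continuity gives the first assertion. For $z=0$ we have $J(0)=J(x)$, so $xJ'(0)<0$. Finally, $J'(0)=-h_0(x)$. ∎

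The following criterion will be used for both heavy and light tails.

**Lemma 2** *Let $1/f$ be convex. Let $Q\ge0$ be a convex function with Lipschitz derivative that vanishes exactly at $0$. Put $w(z)=1+|z|+\sup_y|\psi_z(y)|$. Suppose that:*

*(a) $E[e_n^2w(e_n)^2]$ is finite for all $n$, and is $O(n^{-1+\epsilon})$ for every $\epsilon>0$;*

*(b) for some $\theta,Z>0$, we have $Q'(x)h_z(x)\ge\theta I$ whenever $|x|\ge Z$ and $|z|\le1$;*

*(c) $E\exp(tQ(e_0))<\infty$ for some $t>1/\theta$.*

*Then the stepwise optimal formula is efficient.*

*Proof.* By (a) and (6),

$$\sup|g_n|=O(n^{-19/20}),\qquad \sup|g_n-G_n|=O(n^{-4/3}). \tag{7}$$

Fix $\eta>0$ and put

$$D_n(x)=Q'(x)\,EG_n(x+\xi)=E[e_{n-1}^2\,Q'(x)h_{e_{n-1}}(x)].$$

The last integrand is nonnegative by Lemma 1. Keep only small values of $|e_{n-1}|$, and use (4), (b) and the continuity of $h$. For large $n$ this gives

$$D_n\ge0,\qquad D_n(x)\ge\frac{\theta-o(1)}n\ \text{ if }|x|\ge Z,\qquad D_n(x)\ge\frac{c_\eta}n\ \text{ if }Q(x)\ge\eta. \tag{8}$$

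Choose $\tau\in(1/t,\theta)$. For large $N$ put $\ell=\log N$ and $n_1=\lceil\ell^6\rceil$. The martingale differences

$$\Delta_n=Q'(e_{n-1})\,1\{|Q'(e_{n-1})|\le\ell\}\,\big(g_n(Y_n)-E[g_n(Y_n)\mid e_{n-1}]\big)$$

are bounded by $C\ell n^{-19/20}$. The squares of these bounds sum to $O(\ell^{-3})$ over $n>n_1$. Apply Markov's inequality to (c), and the maximal martingale inequality of Hoeffding (1963) to $\Delta_n$. Outside an event of probability $O(N^{-1-d})$, for some $d>0$, we obtain

$$Q(e_0)\le\tau\ell,\qquad \max_{j\le N}\Big|\sum_{n_1<n\le j}\Delta_n\Big|\le\eta .$$

We work on the event where both bounds hold.

Since $Q\ge0$ and $Q'$ is Lipschitz, $|Q'|\le C\sqrt Q$. By (7), $|e_{n_1}-e_0|=O(\ell^{3/10})$, and hence $Q(e_{n_1})\le(\tau+o(1))\ell$. Now sum the inequality

$$Q(e_n)\le Q(e_{n-1})-Q'(e_{n-1})g_n(Y_n)+Cg_n(Y_n)^2.$$

The error terms controlled by (7) total $O(\ell n_1^{-1/3})=o(1)$. Therefore

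$$Q(e_j)\le Q(e_i)-\sum_{i<n\le j}D_n(e_{n-1})+3\eta,\qquad n_1\le i\le j\le N. \tag{9}$$

Here the indicators in $\Delta_n$ all equal one, by induction on $j$, because (9) with $i=n_1$ keeps $Q(e_j)=O(\ell)$.

Suppose that $Q(e_N)>4\eta$. By (9), $Q(e_n)>\eta$ for all $n\in[n_1,N]$. Let $i$ be the first such $n$ with $|e_n|<Z$, and let $i=N$ if there is none. Then (8) and (9) give

$$(\theta-o(1))\log(i/n_1)\le(\tau+o(1))\ell,\qquad \log(N/i)=O(1).$$

For large $N$ this contradicts $\tau<\theta$. Thus $P(|e_N|>\delta)=O(N^{-1-d})$ for every $\delta>0$. By (a),

$$E[e_N^2;|e_N|>\delta]\le N^{d/2}P(|e_N|>\delta)+N^{-d/2}Ee_N^4=o(1/N).$$

Together with (4), this implies

$$E[e_{n-1}\psi(Y_n)]=E[e_{n-1}h_0(e_{n-1})]=(I+o(1))R_{n-1}.$$

Also $E\psi(Y_n)^2\to I$. Comparing (2) with the best multiple of $\psi$, we get $R_{n-1}-R_n\ge(I-o(1))R_{n-1}^2$. Hence $1/R_n-1/R_{n-1}\ge I-o(1)$, and (4) completes the proof. ∎

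## 3 Location families with Pareto tails

We say that $f$ has *Pareto tails* if

$$y\psi(y)\to\alpha_\pm\in(0,\infty)\qquad\text{as }y\to\pm\infty .$$

For such $f$ define

$$Q(x)=\frac{Ix^2}{2\alpha_\pm}\ \text{ for }\pm x\ge0,\qquad \rho=\sup\{t\ge0:\ E\exp(tQ(\mu-m))<\infty\}\in[0,\infty]. \tag{10}$$

**Theorem 2** *Let $f$ have Pareto tails, and let $R_n$ be the risk of the stepwise optimal formula.*

*(i) If $1/f$ is convex and $\rho>1$, then $nIR_n\to1$.*

*(ii) There is a constant $K_f>1$, depending only on $f$, such that for every structure density*

$$\limsup_n\, nIR_n\ge\min\{K_f,\ 1/\rho\}. \tag{11}$$

*In particular, the formula is not efficient if $\rho<1$.*

**Theorem 3** *For every $K>1$ there is a symmetric $f$, with Pareto tails and convex reciprocal, for which (11) holds with $K_f=K$.*

The threshold can be understood as follows. An efficient stepwise optimal formula treats a large discrepancy as an outlier, and needs about $\exp Q(x)$ steps to remove an error $x$. At time $n$, a fraction of about $n^{-\rho}$ of the portfolio is then still badly rated. This is too many if $\rho<1$. The difficulty is that (2) reacts to these risks, since it depends on the whole law of the error. Lemma 4 shows that it cannot react without a loss of order $1/n$.

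### 3.1 Examples

- **Student claims, normal structure distribution.** Let $\xi/\sigma$ have the Student distribution with $\nu>2$ degrees of freedom. Then $1/f$ is convex, $\alpha_\pm=\nu+1$ and $I=(\nu+1)/((\nu+3)\sigma^2)$. Hence $\rho=(\nu+3)\sigma^2/R_0$. The formula is efficient if $R_0<(\nu+3)\sigma^2$, and inefficient if $R_0>(\nu+3)\sigma^2$.

- **Other structure distributions.** Gamma, lognormal and finite-variance Pareto structure distributions have $\rho=0$. The formula is then inefficient for every $f$ with Pareto tails, however small $R_0$ is. Bounded support gives $\rho=\infty$.

- **Diffuse structure distribution.** Give $\mu$ Lebesgue measure and start from an initial claim, $\hat\mu_0=X_0$. The errors evolve as they do under the structure density $f(-x)$, for which $\rho=0$. By translation invariance, (1) and (2) now give the formal posterior mean $E[\mu\mid\hat\mu_{n-1},X_n]$, with no restriction on the form of the update. Thus a chain of Bayesian raters, each seeing one claim and the predecessor's premium, is inefficient for every $f$ with Pareto tails. For efficiency in social learning with two states, see Rosenberg and Vieille (2019).

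### 3.2 Efficiency above the threshold

If $f$ has Pareto tails, then for some $A\ge2$

$$|\psi(y)|\le\frac{A}{1+|y|},\qquad y\psi(y)\ge0\ \text{ for }|y|\ge A,\qquad f(0)\ge\frac1A . \tag{12}$$

Integrating $\psi$ and using $\int f=1$, we obtain, with constants depending only on $A$,

$$c\le\frac{f(y-z)}{f(y)}\le C\ \text{ if }|y|\ge2|z|,\qquad \frac{c}{(1+|y|)^{A}}\le f(y)\le\frac{C}{1+|y|}. \tag{13}$$

Hence $f(y-z)/f(y)\le C(1+|z|)^A$ for all $y,z$. By (5),

$$|\psi_z(y)|\le\frac{C(1+|z|)^{A+1}}{1+|y|}. \tag{14}$$

Formula (5) also shows that $y\psi_z(y)\to\alpha_\pm$, uniformly for bounded $z$.

We shall use the following *averaging property*. Suppose that a family of functions $u$ is uniformly bounded and that $yu(y)\to a_\pm(u)$ uniformly, with bounded limits. Then $xEu(x+\xi)\to a_\pm(u)$ uniformly as $x\to\pm\infty$. This follows from $|x|P(|\xi|>|x|^{2/3})\le V|x|^{-1/3}$.

The next lemma bounds the corrections that point away from the fair premium.

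**Lemma 3** *If (12) holds and $R_{n-1}\le1$, then for every $x>0$*

$$Eg_n^-(x+\xi)\le CR_{n-1},\qquad Eg_n^+(-x+\xi)\le CR_{n-1},$$

*where $C$ depends only on $A$.*

*Proof.* Write $e=e_{n-1}$. By (6) and (14),

$$g_n^-(y)\le C\Big(E[e^2;|e|\le1]+E[e;e>1]+E\Big[|e|\frac{f(y-e)}{f(y)};e<-1\Big]\Big).$$

Let $z<0<x$. By (12), $f(y-z)\le Cf(y)$ for $y\ge0$, and $f(y-x)\le Cf(y)$ for $y\le0$. Therefore $\int f(y-x)f(y-z)/f(y)\,dy\le C$. Integrating the displayed bound against $f(y-x)$ gives the first inequality. The second is symmetric. ∎

*Proof of Theorem 2(i).* For even $q\ge4$ and real $x,a$,

$$(x-a)^q\le x^q-qa^{q-1}(x-a)+C_q|a||x|^{q-1}1\{ax<0\}. \tag{15}$$

By homogeneity it suffices to take $a=1$. For $x\ge1$, expand $x^q=(1+(x-1))^q$. For $0\le x\le1$, use $(1-x)^q\le q(1-x)$. For $x=-t<0$, note that $(1+t)^q-t^q-q(1+t)$ is a polynomial of degree $q-1$ that is negative at $0$. The case $ax\ge0$ is a form of the superquadratic inequality of Abramovich, Jameson and Sinnamon (2004).

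All moments of $e_0$ are finite, and $\|e_n\|_q\le2\|e_{n-1}\|_q$. Put $x=e_{n-1}$ and $a=g_n(Y_n)$ in (15). The middle term has mean zero by (2). For large $n$, Lemma 3 therefore gives

$$Ee_n^q\le Ee_{n-1}^q+CR_{n-1}E|e_{n-1}|^{q-1}.$$

It follows that $\|e_n\|_q\le\|e_{n-1}\|_q+CR_{n-1}$. Hence $\|e_n\|_q=O(\log n)$ for every $q$.

Splitting the expectation at a small power of $n$, we find that $E[e_n^2(1+|e_n|)^r]=O(n^{-1+\epsilon})$ for all $r,\epsilon>0$. By (14), condition (a) of Lemma 2 holds.

Take $Q$ from (10). By the averaging property, $Q'(x)h_z(x)\to I$ as $|x|\to\infty$, uniformly for $|z|\le1$. So (b) holds for every $\theta<1$. Since $\rho>1$, condition (c) holds when $\theta$ is close to 1. ∎

### 3.3 Inefficiency below the threshold

The central step shows that control of the error on one bounded interval propagates to the whole line.

**Lemma 4** *Let $A\ge2$, $D\ge1$ and $b=3A^2$, and write*

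$$M_n(z)=nE[e_n^2(1+|e_n|)^b;\ |e_n|\le z].$$

*There is $z_*=z_*(A,D)$ with the following property. If (12) holds, and if $nR_n\le D$ and $M_n(z_*)\le D$ for all large $n$, then for some $n_0$*

$$\sup_{n\ge n_0}\,nE[e_n^2(1+|e_n|)^q]<\infty\qquad\text{for every }q. \tag{16}$$

*Proof.* Choose $n_0\ge2D$ so that the hypotheses hold for $n\ge n_0$. For these $n$ we have $R_n\le1/2$ and $P(|e_n|\le1)\ge1/2$. All constants in this proof depend only on $A$ and $D$, and $z_*$ is taken large in terms of them.

Let $z\ge z_*$, put $Z=z^{1/A}\le z/16$, and assume that

$$M_n(z)\le2D\qquad\text{for all }n\ge n_0. \tag{17}$$

We shall deduce that

$$nP(z<|e_n|\le2z)\le C\exp(-cz^{1/A})\qquad\text{for all }n\ge n_0. \tag{18}$$

This suffices. For large $z_*$, the sum of $C(1+2z)^{b+2}\exp(-cz^{1/A})$ over $z=z_*,2z_*,4z_*,\dots$ is at most 1. By induction, (17) and (18) then hold for all these $z$, and (16) follows.

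*Step 1: errors of size at most $4Z$ move slowly.* We claim that

$$E|g_j(x+\xi)|\le C/j\qquad\text{for }j>n_0,\ |x|\le4Z. \tag{19}$$

Write $e=e_{j-1}$. By (6), (14) and (17),

$$|g_j(y)|\le\frac Cj+CE\Big[|e|\Big(1+\frac{f(y-e)}{f(y)}\Big);|e|>z\Big].$$

Let $|v|>z$. By (13), $f(y-x)\le Cf(y)$ for $|y|\ge8Z$, while $f(y-v)\le C/z\le Cf(y)$ for $|y|<8Z$. Hence $\int f(y-x)f(y-v)/f(y)\,dy\le C$. Since $E[|e|;|e|>z]\le R_{j-1}$, we obtain (19).

*Step 2: moderate discrepancies cause no large corrections.* We claim that

$$|g_j(y)|\le Z\qquad\text{for }j>n_0,\ |y|\le6z. \tag{20}$$

The numerator in (2) and its derivative are bounded by $C$. Also $|p_j'|\le Ap_j$ and $p_j\ge cf$. Therefore $|g_j(0)|\le C\le Z/2$, and $|g_j'|\le Cz^A$ on $[-6z,6z]$.

If (20) fails, then $[-6z,6z]$ contains an interval of length $cz^{-A}$ on which $Z/2\le|g_j|\le Z$. By (13), with probability at least $cz^{-2A}$ we have $|e_{j-1}|\le1$ and $Y_j$ lies in that interval. On this event $Z/4\le|e_j|\le z$. Thus

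$$M_j(z)\ge cz^{-2A}Z^b=cz^A,$$

which contradicts (17).

*Step 3: large errors survive.* Let $n\ge n_0$ and $N=\lfloor n\exp(c_1Z)\rfloor$. Start the chain at $e_n=x\in(z,2z]$, and consider three conditions on the steps $j\in(n,N]$:

1. $\sum_j g_j^-(Y_j)\,1\{e_{j-1}>0\}\le z$.
2. $|g_j(Y_j)|\le Z$ whenever $0<e_{j-1}\le3z$.
3. $\sum_j|g_j(Y_j)|\,1\{|e_{j-1}|\le4Z\}\le Z$.

By Lemma 3, (19) and Markov's inequality, the first and third conditions each fail with probability at most $Cc_1$.

By (20), a failure of the second requires $|Y_j|>6z$. In that region, (13) and (6) bound the conditional density of $Y_j$ by $Cp_j$. By (3), the second condition fails with probability at most $C\sum_{j>n}s_j^2/Z^2\le C/Z^2$. For small $c_1$ and large $z_*$, all three conditions therefore hold with probability at least $1/2$.

On this event $e_N\ge2Z$. To see this, suppose that $j\le N$ is the first time with $e_j<2Z$. Let $i<j$ be the last earlier time with $e_i>4Z$. The first condition gives $e_i\le3z$, so the second gives $e_{i+1}\ge3Z$. The third then gives $e_j\ge2Z$, a contradiction.

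The argument for negative $x$ is the same. Consequently

$$\tfrac12P(z<|e_n|\le2z)\le P(|e_N|\ge1)\le D/N,$$

which proves (18). ∎

**Lemma 5** *If $f$ has Pareto tails and (16) holds, then $\limsup nIR_n\ge1/\rho$.*

*Proof.* Fix $\Lambda>\limsup nIR_n$. By (6), (14) and (16), the functions $ng_n$, $n>n_0$, are uniformly bounded. Moreover, as $y\to\pm\infty$,

$$\frac{p_n(y)}{f(y)}\to1,\qquad n\big(yG_n(y)-\alpha_\pm R_{n-1}\big)=nE\big[e_{n-1}^2\big(y\psi_{e_{n-1}}(y)-\alpha_\pm\big)\big]\to0,$$

uniformly in $n>n_0$. In the second limit, large values of $|e_{n-1}|$ are controlled by (14) and by (16) with $q=A+2$. The averaging property now gives $Z$ and $n_1$ such that

$$Q'(x)\,Eg_n(x+\xi)\le\Lambda/n\qquad\text{for }|x|>Z,\ n>n_1. \tag{21}$$

For $N>n_1$ put $t_n=\max_{|x|\le Z}Q(x)+\Lambda\sum_{n<j\le N}1/j$. For $n_1<n\le N$,

$$E\big[(Q(e_n)-t_n)^+\mid e_{n-1}=x\big]\ge(Q(x)-t_{n-1})^+.$$

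Indeed, the right side vanishes for $|x|\le Z$. For $|x|>Z$, the inequality follows from Jensen's inequality, the convexity of $Q$ and (21). Iterating it, we obtain

$$P\big(Q(e_{n_1})>t_{n_1}+1\big)\le EQ(e_N)\le C/N.$$

Since $t_{n_1}\le C+\Lambda\log N$, it follows that $E\exp(tQ(e_{n_1}))<\infty$ for every $t<1/\Lambda$.

This property passes from $e_n$ back to $e_{n-1}$. The function $g_n$ is bounded on $[0,1]$, and $P(x+\xi\in[0,1])\ge c(1+|x|)^{-A}$. Hence

$$E\exp(tQ(e_n))\ge cE\big[(1+|e_{n-1}|)^{-A}\exp\big(tQ(e_{n-1})-C_n|e_{n-1}|\big)\big].$$

As $Q$ grows quadratically, the extra factors are absorbed by an arbitrarily small decrease of $t$. After $n_1$ such steps we reach $e_0$ and obtain $\rho\ge1/\Lambda$. ∎

*Proof of Theorem 2(ii).* Take $A$ from (12), put $D=1+2^{b+1}/I$, and let $z_*=z_*(A,D)$. Put

$$K_f=1+\epsilon,\qquad \epsilon=\min\{1,\ I(1+z_*)^{-b}/2\}.$$

Suppose that $\limsup nIR_n<K_f$. By (4), $\limsup nE[e_n^2;|e_n|>1]\le\epsilon/I$. Therefore

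$$\limsup_n M_n(z_*)\le 2^{b+1}/I+(1+z_*)^b\epsilon/I<D.$$

Lemmas 4 and 5 give $\limsup nIR_n\ge1/\rho$. ∎

*Proof of Theorem 3.* For $L\ge2$ let

$$f(y)\propto(1+y^2)^{-3/4}(1+y^2/L^2)^{-2}.$$

This density has finite variance and Pareto tails with $\alpha_\pm=11/2$. Its reciprocal is a product of positive even convex functions, and so is convex. For all $L$, (12) holds with $A=11$, and $I$ is bounded below by an absolute constant. The constants below may depend on $K$, but not on $L$.

Suppose that $\limsup nIR_n<K$. Then $nR_n\le C$ for large $n$. Let $2\le z\le L$ and $|x|\le3z$. Applying $1+y^2\le2(1+x^2)(1+(y-x)^2)$ to both factors of $f$ gives $f(y-x)\le Cz^{3/2}f(y)$. By (6) and the Cauchy–Schwarz inequality, for large $j$,

$$E|g_j(x+\xi)|\le Cz^{3/4}s_j.$$

By (3), the expected total length of the steps taken from $[-3z,3z]$ between times $n$ and $2^Tn$ is at most $Cz^{3/4}T$, whatever the value of $e_n$. Take $T=\lfloor cz^{1/4}\rfloor$ with $c$ small. A chain with $z<|e_n|\le2z$ then moves by at most $z/2$ with probability at least $1/2$. Hence, for large $n$,

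$$nP(z<|e_n|\le2z)\le2nR_{2^Tn}\le C\exp(-cz^{1/4}).$$

Summing over dyadic $z$, we find $D=D(K)$ such that $nR_n\le D$ and $M_n(L)\le D$ for large $n$. Since $D$ does not depend on $L$, we may choose $L\ge z_*(11,D)$ at the outset. Lemmas 4 and 5 then give $\limsup nIR_n\ge1/\rho$. ∎

## 4 Log-concave location families

For log-concave claims, no normal structure distribution causes a loss. The standing assumption of a bounded score admits the hyperbolic and logistic densities. It excludes the log gamma density.

**Theorem 4** *Let $f$ be log-concave with bounded score, and let $E\exp(\lambda|\mu|)<\infty$ for all $\lambda$. Then the stepwise optimal formula is efficient.*

*Proof.* We first show that

$$\sup_nE\exp(\lambda|e_n|)<\infty\qquad\text{for every }\lambda. \tag{22}$$

Each term is finite, since $E\exp(\lambda|e_n|)\le E\exp(2\lambda|e_{n-1}|)$.

Let $y_0$ be a mode of $f$, and let $y$ be large. By (5), $\psi_z(y)\ge c$ for $|z|\le1$. Also $\psi_z(y)\ge0$ for $z\le y-y_0$, and $\psi_z(y)\ge-1/(y-y_0)$ for all other $z$. By (4) and Theorem 1(i), there is $B$ such that, for large $n$, $g_n\ge0$ on $[B,\infty)$. In the same way, $g_n\le0$ on $(-\infty,-B]$.

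Log-concavity and (6) then give $c_0>0$ such that, for large $n$,

$$f(y-z)\le C\exp(-c_0|z|)\,p_n(y)\qquad\text{whenever }zg_n(y)<0. \tag{23}$$

For instance, if $z<0$ then $y>-B$, and so $f(y-z)/f(y)\le f(-B-z)/f(-B)$.

For $\phi(x)=\cosh x-1$, the analogue of (15) is

$$\phi(x-a)\le\phi(x)-\phi(a)-\phi'(a)(x-a)+2\sinh|a|\,\sinh|x|\,1\{ax<0\}. \tag{24}$$

To check it, let $a>0$ and put $F(x)=\phi(x)-\phi(a)-\phi'(a)(x-a)-\phi(x-a)$. Superadditivity of $\sinh$ shows that $F$ decreases on $[0,a]$ to $F(a)=0$ and then increases. For $t>0$,

$$F(-t)-F(0)=-\phi(t)\phi(a)-(\sinh t-t)\sinh a\ge-2\sinh a\,\sinh t.$$

This proves (24).

Let $\lambda>0$, and assume (22) for $\lambda-c_0/2$. This is trivial when $\lambda\le c_0/2$. Put

$$\eta_n=E[\exp(-c_0|e_n|)\sinh(\lambda|e_n|)].$$

Splitting at a small multiple of $\log n$ and using $E|e_n|=O(n^{-1/2})$, we get $\eta_n=O(n^{-\epsilon})$ for some $\epsilon>0$. Apply (24) with $x=\lambda e_{n-1}$ and $a=\lambda g_n(Y_n)$. By (2), (23) and $\sinh|a|\le|a|+\phi(a)$,

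$$E\phi(\lambda e_n)\le E\phi(\lambda e_{n-1})-(1-C\eta_{n-1})E\phi(\lambda g_n(Y_n))+C\lambda\eta_{n-1}s_n.$$

For large $n$ the middle term can be dropped. The last term is summable by (3). This proves (22) for $\lambda$, and by induction for all $\lambda$.

Since $|\psi_z|\le\beta\exp(\beta|z|)$, condition (a) of Lemma 2 follows from (22) by splitting at a small multiple of $\log n$. Take $Q(x)=\sqrt{1+x^2}-1$. For $|z|\le1$ the functions $\psi_z$ are uniformly bounded, and $\operatorname{sign}(y)\psi_z(y)\ge c$ for large $|y|$. So (b) holds for some $\theta>0$. Condition (c) holds for every $t$. ∎

## 5 An efficient formula that dominates linear credibility

We now give up stepwise optimality and keep the gains of linear credibility.

**Theorem 5** *Let $1/f$ be convex. For every structure density with finite variance there are functions $\chi_n$ such that the formula*

$$\hat\mu_n=\hat\mu_{n-1}+\frac1{n+k}\,\chi_n(X_n-\hat\mu_{n-1}) \tag{25}$$

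*satisfies $R_n\le V/(n+k)$ for all $n$, and $nIR_n\to1$.*

*Proof.* Call a continuous function $\chi$ of at most linear growth *admissible* if $H(x)=E\chi(x+\xi)$ satisfies

$$H(0)=0,\qquad H'(0)=1,\qquad xH(x)>0\ \ (x\ne0),\qquad \liminf_{|x|\to\infty}H(x)/x>3/4.$$

Put $v=E\chi(\xi)^2$. The identity is admissible, with $v=V$. Note that $V>1/I$, because $E[\xi\psi(\xi)]=1$ and $\psi$ is not linear.

Let $\omega_Z(y)=\operatorname{sign}(y)(|y|-Z)^+$. By Lemma 1, the function

$$\chi=\frac{\psi/I+\omega_Z-E\omega_Z(\xi)}{1+P(|\xi|>Z)}$$

is admissible for large $Z$, and $v\to1/I$ as $Z\to\infty$.

Fix an admissible $\chi$ and $\epsilon\in(0,1/2)$. Take any $\delta>0$ so small that $xH(x)\ge(1-\epsilon)x^2$ for $|x|\le2\delta$. Let

$$\Phi(x)=\big((|x|-\delta)^+\big)^2\exp U(|x|),$$

where $U$ is smooth, nondecreasing and eventually constant. Choose $U$ so that $U'(|x|)|H(x)|\ge3/2$ on the bounded set where $|x|\ge\delta$ and $H(x)/x<3/4$. Then $\Phi'$ is Lipschitz, and

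$$\Phi'H\ge\tfrac32\Phi,\qquad cx^21\{|x|>2\delta\}\le\Phi(x)\le Cx^21\{|x|>\delta\}.$$

Put $\gamma_n=1/(n+k)$, and suppose that $\chi$ is used at step $n$. With $e=e_{n-1}$,

$$E\Phi(e_n)\le(1-\tfrac32\gamma_n)E\Phi(e)+C\gamma_n^2E\big[\chi(Y_n)^2;\ |e|+\gamma_n|\chi(Y_n)|>\delta\big],$$

$$R_n=R_{n-1}-2\gamma_nE[eH(e)]+\gamma_n^2E\chi(Y_n)^2.$$

Write $r_n=R_n/\gamma_n$ and $u_n=E\Phi(e_n)/\gamma_n$. We have $\chi(e+\xi)\to\chi(\xi)$ in $L^2$ whenever $Ee^2\to0$. Therefore, as long as $r_{n-1}\le V$,

$$u_n\le(1-\gamma_n/2)u_{n-1}+o(\gamma_n), \tag{26}$$

$$r_n\le(1-\gamma_n)r_{n-1}+\gamma_n\big(v+2\epsilon V+Cu_{n-1}+o(1)\big). \tag{27}$$

The $o$-terms are uniform over all laws of $e_{n-1}$ with $r_{n-1}\le V$.

Say that a formula has *level* $W\le V$ if it has three properties:

- $r_n\le V$ for all $n$;
- $r_n\le W$ for all large $n$;
- $nE[e_n^2;|e_n|>\delta]\to0$ for every $\delta>0$.

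Linear credibility has $r_n=V$, so it has level $V$ by (26).

Given a formula of level $W$ and an admissible $\chi$ with $v<W$, switch permanently to $\chi$ after time $N$. Choose $\epsilon$ with $v+3\epsilon V<W$. Under the old formula, $u_N\to0$ as $N\to\infty$. If $N$ is large enough, a joint induction in (26) and (27) keeps $Cu_n\le\epsilon V/2$ and $r_n\le W$ for all $n\ge N$.

Now apply (26) and (27) with arbitrarily small $\epsilon$ and $\delta$. They give $u_n\to0$ and $\limsup r_n\le v$. So the new formula has every level in $(v,V]$.

Take $V=W_0>W_1>\cdots\downarrow1/I$. At stage $j$, switch sufficiently late to an admissible function with $v<W_{j+1}$. Between this switch and the next, $r_n\le W_j$. Thus $r_n\le V$ for all $n$, and $\limsup r_n\le1/I$. Theorem 1(ii) gives the matching lower bound. ∎

**Remark 2** For convex $1/f$, Theorems 1 and 5 show that (25) and the Bayes premium $E[\mu\mid X_1,\dots,X_n]$ both have risk $(1+o(1))/(nI)$. Take the density of Theorem 3 and a normal structure distribution with large variance. The stepwise optimal risk then exceeds both of these risks by a factor of at least $K-o(1)$ along a subsequence.

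**Remark 3** Theorem 2 does not decide the boundary case $\rho=1$. For $\rho<1$ it bounds the upper limit of $nIR_n$, and we do not know whether the limit exists.

## References

[1] Abramovich, S., Jameson, G. and Sinnamon, G. (2004). Refining Jensen's inequality. *Bull. Math. Soc. Sci. Math. Roumanie* **47**, 3-14.

[2] Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477-501.

[3] Borell, C. (1975). Convex set functions in d-space. *Period. Math. Hungar.* **6**, 111-136.

[4] Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bulletin* **4**, 199-207.

[5] Fabian, V. (1978). On asymptotically efficient recursive estimation. *Ann. Statist.* **6**, 854-866.

[6] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

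[8] Jones, D.A. and Gerber, H.U. (1975). Credibility formulas of the updating type. *Trans. Soc. Actuaries* **27**.

[9] Kinouchi, O. and Caticha, N. (1992). Optimal generalization in perceptrons. *J. Phys. A* **25**, 6243-6250.

[10] Landsman, Z. and Makov, U.E. (1999a). Sequential credibility evaluation via stochastic approximation. *Actuarial Research Clearing House*, 1999, Vol. 1.

[11] Landsman, Z. and Makov, U.E. (1999b). Sequential credibility evaluation for symmetric location claim distributions. *Insurance: Mathematics and Economics* **24**, 291-300.

[12] Landsman, Z. and Makov, U.E. (2003). Sequential quasi-credibility for scale dispersion models. *Scand. Actuarial J.*, 2, 119-135.

[13] Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

[14] Markl, J. (1985). Recursive estimation as an optimally controlled process. *Kybernetika* **21**, no. 4.

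[15] Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400-407.

[16] Rosenberg, D. and Vieille, N. (2019). On the efficiency of social learning. *Econometrica* **87**, 2141-2168.

[17] Saad, D. and Rattray, M. (1997). Globally optimal parameters for on-line learning in multilayer neural networks. *Phys. Rev. Lett.* **79**, 2578-2581.

[18] Sakrison, D.J. (1965). Efficient recursive estimation; application to estimating the parameters of a covariance function. *Internat. J. Engrg. Sci.* **3**, 461-483.

[19] Wu, Y., Ren, M., Liao, R. and Grosse, R. (2018). Understanding short-horizon bias in stochastic meta-optimization. arXiv:1803.02021.
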